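# Stable Compression by Linear Recurrences: Optimal Width and the Role of Carleson's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The universality of linear RNNs followed by position-wise MLPs rests on one property: at every timestamp, the input seen so far can be recovered from the hidden state. For inputs of length $L$ in a $P$-dimensional subspace, a rank count suggests that about $P$ states suffice, but it says nothing about conditioning. We determine the width needed for reconstruction to be well conditioned at all timestamps at once. At accuracy $\epsilon$, the worst case over subspaces is
$$\Theta\big(\min\{P\log(1/\epsilon),\ \sqrt{PL}\}\big).$$
The upper bound is attained by a diagonal RNN with eigenvalues on the unit circle, with conditioning arbitrarily close to one. The lower bound holds for every time-invariant linear RNN, dense ones included. Thus stable lossless compression requires a width that grows with the sequence length, while stable compression to any fixed accuracy does not. We derive the latter statement from the variational form of Carleson's theorem on Fourier series, and show that it implies Carleson's theorem in return.

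## 1 Introduction

State-space models such as S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023) mix tokens with a linear recurrence and apply nonlinearities one position at a time. Orvieto et al. (2024) explain their expressivity by giving the two blocks different jobs. The recurrence stores the prefix $v_{1:k}$ in its state $x_k$. The MLP inverts this encoding with a linear map $\Omega_k$ and then computes the target.

The explanation is most useful when the state is much smaller than the sequence. For inputs in a $P$-dimensional subspace, their §3.1.2 obtains reconstruction at width $O(P)$ under a rank assumption. However, their bound for the MLP (§3.2) carries the factor $(r\|\Omega_k\|)^2$, where $r$ bounds the norm of the state. This *reconstruction penalty* also measures how much the decoder amplifies rounding errors. They observe numerically that low dimension improves conditioning at the last timestamp. A sequence-to-sequence model, though, produces an output at every timestamp, and one set of eigenvalues has to serve all of them. We therefore ask:

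*How wide must a linear RNN be to store every prefix of a $P$-dimensional family of inputs with a bounded penalty?*

**Results on memory for structured inputs.** Charles et al. (2014) prove a restricted isometry property for RNNs with random eigenvalues on the unit circle. For inputs with $P$ nonzero coefficients in a basis, their width is of order $P\log^4L$ times a squared coherence, which can itself be of order $L$. If the subspace is known and only one timestamp matters, the problem is one of sampling discretization, and $O(P)$ well-chosen eigenvalues suffice (Batson et al., 2012; Limonova & Temlyakov, 2022). Applying this result to the span of all prefixes gives no compression, since that span has dimension $L$ already for constant sequences. We know of no earlier length-independent bound covering all timestamps, and of no lower bound beyond the rank count.

**Contributions.** We answer the question up to constant factors, for every fixed penalty larger than one.

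1. In §3.1 we show that $O(P\log(1/\epsilon))$ diagonal states store all prefixes to accuracy $\epsilon$, with no assumption on the subspace and no dependence on $L$. We also show that $O(\sqrt{PL})$ states store them exactly. The main ingredient is a sampling theorem for all partial Fourier sums at once, with no logarithmic loss.
2. In §3.2 we prove matching lower bounds, which allow dense recurrences and nonlinear Lipschitz decoders.
3. In §4 we pass to infinite sequences and show that the compression statement implies Carleson's theorem. We also obtain the optimal width for ellipsoids of smooth inputs.

The longer proofs, and the sources of the techniques we use, are in the appendix.

## 2 Preliminaries

Inputs are sequences $v\in\mathbb R^L$; vector tokens are treated in §4.2. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The projection on the first $k$ coordinates is $\Pi_k$, and $M_{[k]}$ is the leading $k\times k$ block of a matrix $M$. The letters $c,C$ denote positive absolute constants that may change from line to line.

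We often use the following *factorization*: if $\|Fy\|\le\|Gy\|$ for all $y$, then $F=ZG$ for some contraction $Z$.

**Definition 1 (Linear RNN).** A linear RNN of width $N$ has parameters $A\in\mathbb C^{N\times N}$ and $B\in\mathbb C^N$. Its states are $x_0=0$ and $x_k(v)=Ax_{k-1}(v)+Bv_k$.

**Definition 2 (Encoder).** A linear RNN is an $(\epsilon,\kappa)$-encoder of a subset $\mathcal U$ of the unit ball if there are real-linear maps $\Omega_k:\mathbb C^N\to\mathbb R^k$ such that, for all $k\le L$ and $v\in\mathcal U$,
$$\|x_k(v)\|\le1,\qquad\|\Omega_k\|\le\kappa,\qquad\|\Omega_kx_k(v)-v_{1:k}\|\le\epsilon .$$
An encoder of a subspace $\mathcal V$ is an encoder of its unit ball.

The first condition fixes the scale of $B$ so that $r=1$. Hence $\kappa$ bounds the reconstruction penalty.

**Diagonal linear RNNs.** Let $\mu=\sum_{i=1}^Nw_i\delta_{z_i}$, with $w_i\ge0$ and $|z_i|=1$. We call $\mu$ a *design* with $N$ atoms. It defines the RNN with $A=\mathrm{diag}(z_i)$ and $B=(\sqrt{w_i})_i$. With $\varphi(z)=(z,z^2,\dots,z^L)^\top$, the $i$-th coordinate of $x_k(v)$ is $\sqrt{w_i}\,z_i^k\,\varphi(z_i)^*\Pi_kv$. Therefore
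$$\|x_k(v)\|^2=v^*\Pi_kG_\mu\Pi_kv,\qquad G_\mu=\int\varphi\varphi^*\,d\mu .\tag{1}$$
Throughout, $\mathbb E$ averages over a uniform point $z$ of the unit circle, so that $\mathbb E\varphi\varphi^*=I$.

**Partial Fourier sums.** Up to a scalar factor, each state coordinate is a partial Fourier sum of the input. The theorem of Carleson (1966) says that the Fourier series of an $L^2$ function converges almost everywhere. We use the following strengthening.

**Theorem 1 (Oberlin et al., 2012, Theorem 1.1 with $p=2$, $r=3$).** *There is an absolute constant $C_0$ such that, for all $L$ and all $c_1,\dots,c_L\in\mathbb C$,*
$$\mathbb E\Big(\max_{\mathcal J}\sum_{J\in\mathcal J}\Big|\sum_{j\in J}c_jz^j\Big|^3\Big)^{2/3}\le C_0\sum_j|c_j|^2,$$
*where $\mathcal J$ ranges over families of disjoint integer intervals.*

**Remark 1 (Vector coefficients).** The inequality holds for $c_j\in\mathbb C^d$ with the same constant. Expand the squared norms in coordinates, use the triangle inequality in $\ell^{3/2}$, and apply Theorem 1 to each coordinate.

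## 3 Compression Result

Let $N^*(P,L,\epsilon,\kappa)$ be the least $N$ such that every $P$-dimensional subspace of $\mathbb R^L$ has an $(\epsilon,\kappa)$-encoder of width at most $N$. We set $\log(1/0)=\infty$.

**Theorem 2 (Optimal width).** *Let $2\le P\le L$, $0\le\epsilon\le1/2$ and $\kappa>1$. Then*
$$\frac c{\kappa^3}\ \le\ \frac{N^*(P,L,\epsilon,\kappa)}{\min\{P\log(1/\epsilon),\sqrt{PL}\}}\ \le\ C_\kappa,$$
*where $C_\kappa$ depends only on $\kappa$. The upper bound also holds for $P=1$, and it is attained by diagonal RNNs with eigenvalues on the unit circle.*

The proof has two parts.

- Step 1 (§3.1): a small design nearly preserves the norm of every prefix.
- Step 2 (§3.2): inputs that keep changing frequency while they grow force any linear RNN to be wide.

**Remark 2.** Three comments help to place the result.

- Exact reconstruction at width $O(P)$ has a worst-case penalty of order at least $(L/P)^{1/6}$, however the RNN is trained.
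- The excess over $P$ is a cost of time invariance. A recurrence with time-varying parameters can hold the coordinates of $v_{1:k}$ in an orthonormal basis of $\Pi_k\mathcal V$. This takes $P$ states and gives $\epsilon=0$, $\kappa=1$.
- The eigenvalues depend on the subspace. The theorem describes what a trained RNN can represent, and makes no claim about random initialization.

### 3.1 Linear RNNs can store all prefixes almost isometrically

We prove the upper bound for an arbitrary dictionary $\Psi$, whose columns need not be orthonormal.

**Theorem 3 (Near-isometry).** *Let $\Psi\in\mathbb R^{L\times P}$, $\epsilon>0$ and $0<\delta\le1/2$. There is a design with at most*
$$C\delta^{-7}\big(1+\log\det(I+\Psi^\top\Psi/\epsilon^2)\big)$$
*atoms whose RNN satisfies, for all $k\le L$ and all $v=\Psi\alpha$,*
$$\Big|\,\|x_k(v)\|^2-\|v_{1:k}\|^2\Big|\le\delta\big(\|v_{1:k}\|^2+\epsilon^2\|\alpha\|^2\big).\tag{2}$$

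For standard Gaussian $\alpha$, the log-determinant is twice the mutual information between $v$ and its observation in white Gaussian noise of variance $\epsilon^2$. In this sense a constant number of states per bit is enough.

#### 3.1.1 Main idea

We first establish a version with absolute error.

**Proposition 1 (Sampling all partial sums).** *Let $K$ be an $L\times L$ matrix with $0\preceq K\preceq I$, and let $0<\delta\le1$. There is a design with at most $C\delta^{-7}(1+\operatorname{tr}K)$ atoms such that*
$$\max_k\big\|K^{1/2}\Pi_k(G_\mu-I)\Pi_kK^{1/2}\big\|\le\delta .$$

This asks for $L$ spectral approximations from one set of points, so a union bound over $k$ is too expensive. We instead reduce all of them to two matrix inequalities. The first lemma splits a truncation into two terms. One factors through a matrix that does not depend on $k$, and the other is a truncation of smaller norm.

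**Lemma 1 (Flattening).** *Let $K\succeq0$ and $s>0$. There are matrices $X,K'$ and contractions $Z_k$ such that $\|X\|\le1$, $sX^*X\preceq K'\preceq sI$, $\operatorname{tr}K'\le\operatorname{tr}K$, and*
$$K^{1/2}\Pi_k=K^{1/2}\Pi_kX+Z_kK'^{1/2}\Pi_k\qquad\text{for all }k.\tag{3}$$

We iterate this splitting. Between iterations we cut time at the points where a partial sum has moved appreciably, and Theorem 1 bounds the number of cuts. The outcome is a single matrix function that controls every timestamp.

**Lemma 2 (One majorant for all timestamps).** *Let $0\preceq K\preceq I$. There is a bounded measurable function $H(z)$, with values in positive semidefinite matrices of some finite size, such that $\mathbb EH\preceq I$, $\mathbb E\|H\|_F\le\operatorname{tr}K$, and every design satisfies*
$$\max_k\big\|K^{1/2}\Pi_kG_\mu^{1/2}\big\|^2\le C\,\Big\|\int H\,d\mu\Big\| .$$

This lemma controls the Frobenius norm of $H$, but not its trace. A variant of the barrier method of Batson et al. (2012) works under this weaker hypothesis.

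**Lemma 3 (Selection).** *Let $a(z)\in\mathbb C^d$, $d\ge1$, and $H(z)\succeq0$ be bounded and measurable. Suppose that $\mathbb Eaa^*=I$, $\mathbb EH\preceq I$ and $d+\mathbb E\|H\|_F\le\tau$. For $0<\eta\le1$ there is a design with at most $\lceil729\,\tau/\eta^3\rceil$ atoms such that*
$$\Big\|\int aa^*d\mu-I\Big\|\le\eta,\qquad\int H\,d\mu\preceq2I .$$

Appendix B proves the three lemmas and Proposition 1.

#### 3.1.2 From absolute to relative error

Applying Proposition 1 directly to $\Psi\Psi^\top$ would give a width polynomial in $1/\epsilon$. To get a logarithm, we build one matrix $K$ of small trace that covers all prefixes after they are normalized.

*Proof of Theorem 3.* Put $\Sigma=\Psi\Psi^\top/\epsilon^2$. Write the Cholesky factorization as $I+\Sigma=Y^{-1}Y^{-\top}$, where $Y$ is lower triangular with positive diagonal. Then $Y^\top Y=(I+\Sigma)^{-1}$, so $\|Y\|\le1$. Define
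$$K=\tfrac14\,(2I-Y-Y^\top).$$
We have $0\preceq K\preceq I$ and
$$\operatorname{tr}K=\tfrac12\sum_j(1-Y_{jj})\le\tfrac12\sum_j\log(1/Y_{jj})=\tfrac14\log\det(I+\Psi^\top\Psi/\epsilon^2).$$
Since $Y$ is triangular, $(I+\Sigma_{[k]})^{-1}=Y_{[k]}^\top Y_{[k]}$. Expanding $(I-Y_{[k]})^\top(I-Y_{[k]})\succeq0$ then gives
$$I-(I+\Sigma_{[k]})^{-1}\preceq4K_{[k]}.$$
With $J_k=\Psi^\top\Pi_k\Psi+\epsilon^2I$, the Woodbury identity rewrites this as
$$\Pi_k\Psi J_k^{-1}\Psi^\top\Pi_k\preceq4\,\Pi_kK\Pi_k .$$
By factorization, $\Pi_k\Psi=2\,\Pi_kK^{1/2}ZJ_k^{1/2}$ for a contraction $Z$ depending on $k$. So each $v=\Psi\alpha$ satisfies $\Pi_kv=\Pi_kK^{1/2}y$ for some $y$ with
$$\|y\|^2\le4\,\alpha^\top J_k\alpha=4\big(\|v_{1:k}\|^2+\epsilon^2\|\alpha\|^2\big).$$
Apply Proposition 1 to $K$ with accuracy $\delta/4$, and use (1). ∎

#### 3.1.3 Exact reconstruction

When $\epsilon=0$, time invariance helps: after a shift, the recent tokens always occupy the same subspace.

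**Proposition 2 (Lossless compression).** *For $P\le L$ and $0<\delta\le1/2$, a design with at most $C\delta^{-3}\sqrt{PL}$ atoms satisfies (2) with $\epsilon=0$.*

*Proof.* Let $\hat v_k(z)=\sum_{j\le k}v_jz^{k-j}$. Then $\|x_k(v)\|^2=\int|\hat v_k|^2d\mu$ and $\|v_{1:k}\|^2=\mathbb E|\hat v_k|^2$. Put $m=\lceil\sqrt{PL}\rceil$ and $k_0=m\lfloor k/m\rfloor$. We have
$$z^{k_0-k}\,\hat v_k=\hat v_{k_0}+\sum_{k_0<j\le k}v_jz^{k_0-j}.$$
The right side lies in the complex span $W$ of $z^{-1},\dots,z^{-m}$ and of the functions $\hat u_{lm}$, where $u$ is a column of $\Psi$ and $1\le l\le L/m$. This space does not depend on $k$, and $\dim W\le m+PL/m\le3\sqrt{PL}$. Apply Lemma 3 with $\eta=\delta$, $H=0$, and $a$ listing an orthonormal basis of $W$. Since $|z^{k_0-k}|=1$, the claim follows. ∎

### 3.2 No linear RNN does better

**Theorem 4 (Lower bound).** *Let $P\ge2$, $n\ge1$, $L\ge5n^2P$ and $\epsilon\le2^{-n-1}$. There is a $P$-dimensional subspace of $\mathbb R^L$ all of whose $(\epsilon,\kappa)$-encoders have width*
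$$N\ge\frac{n(P-1)}{20000\,\kappa^3}.$$
*This remains true if the $\Omega_k$ may be arbitrary $\kappa$-Lipschitz maps.*

The subspace contains an impulse, which forces $\|A^tB\|\le1$ for $t<L$. It also contains $P-1$ sequences made of $n$ windowed tones each. Every tone has its own frequency and is twice as large as the one before, so it dominates the prefix that ends with it. The RNN must therefore respond to all $n(P-1)$ tones. These responses are increments of a rational curve of degree $O(N)$, and such a curve cannot turn often enough unless $N$ is large. The details are in Appendix C.

*Proof of Theorem 2.* Suppose that (2) holds with $\|\Psi\|\le1$ and $\epsilon\le1$. Let $E_k$ be the real-linear map $\alpha\mapsto x_k(\Psi\alpha)$. Then $\|E_k\|^2\le1+2\delta$ and, since $\delta\le1/2$,
$$\|\Pi_k\Psi\alpha\|^2\le(1-\delta)^{-1}\|E_k\alpha\|^2+\epsilon^2\|\alpha\|^2 .$$
By factorization, $\Pi_k\Psi=(1-\delta)^{-1/2}ZE_k+\epsilon Z'$ with contractions $Z,Z'$. After dividing $B$ by $\sqrt{1+2\delta}$, we conclude that
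$$\text{(2) yields an }\Big(\epsilon,\sqrt{\tfrac{1+2\delta}{1-\delta}}\Big)\text{-encoder of }\{\Psi\alpha:\|\alpha\|\le1\}.\tag{4}$$
Choose $\delta$ so that this penalty is at most $\kappa$, and let the columns of $\Psi$ be an orthonormal basis of $\mathcal V$. For $\epsilon>0$, the log-determinant equals $P\log(1+\epsilon^{-2})\le3P\log(1/\epsilon)$. Theorem 3 and Proposition 2 now give the upper bound.

For the lower bound, note that $x_L$ is injective on $\mathcal V$ because $\epsilon<1$. Hence $N\ge P/2$. Put
$$n=\Big\lfloor\min\big\{\log_2(1/\epsilon)-1,\ \sqrt{L/(5P)}\big\}\Big\rfloor\ge0 .$$
Combining $N\ge P/2$ with Theorem 4, when $n\ge1$, gives $N^*\ge c\kappa^{-3}P(n+2)$. Finally, $n+2\ge\min\{\log_2(1/\epsilon),\sqrt{L/(5P)}\}$. ∎

## 4 Discussion

### 4.1 Infinite sequences and the role of Carleson's theorem

Definition 2 makes sense for real sequences in $\ell^2$, with $k$ ranging over all positive integers.

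**Proposition 3 (Infinite horizon).** *For $0<\epsilon\le1/2$ and $\kappa>1$, every $P$-dimensional subspace of $\ell^2$ has a diagonal $(\epsilon,\kappa)$-encoder with eigenvalues on the unit circle and width $O_\kappa(P\log(1/\epsilon))$.*

*Proof.* Add the impulse $e_1$ to the subspace, and let $\Psi$ be an orthonormal basis of the result. Apply Theorem 3 to the first $L$ rows of $\Psi$. The widths are $O_\delta(P\log(1/\epsilon))$ uniformly in $L$, and (2) gives $\|B\|^2=\|x_1(e_1)\|^2\le2$. Along a subsequence $L\to\infty$, the width is constant and the parameters converge. The limit satisfies (2) for every $k$, and (4) applies. ∎

One may wonder whether a deep theorem on Fourier series is really needed here. The next result shows that even a qualitative form of Proposition 3 contains one.

**Proposition 4 (Converse).** *Suppose that every subspace of $\ell^2$ of dimension at most four has, for some finite $\kappa$, a diagonal $(1/2,\kappa)$-encoder with eigenvalues in the closed unit disk. Then Carleson's theorem follows.*

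*Proof.* We use a classical fact (Katznelson, 2004, Ch. II, §3): if some $L^2$ Fourier series diverges on a set of positive measure, then some $f\in L^2$ has unbounded partial sums at every point.

Suppose such an $f$ exists. Let $\mathcal V$ be spanned by the real and imaginary parts of $(\hat f(j))_{j\ge1}$ and $(\hat f(-j))_{j\ge1}$, and take an encoder of $\mathcal V$. For a unit vector $v\in\mathcal V$, reconstruction forces $\liminf_k\|x_k(v)\|\ge1/(2\kappa)$. Coordinates with $|\lambda_i|<1$ tend to zero, because $v_k\to0$. Hence some $i$ has $|\lambda_i|=1$ and $B_i\ne0$.

This coordinate is bounded, so $\sum_{j\le k}v_j\lambda_i^{-j}$ is bounded in $k$ for every $v\in\mathcal V$. The same holds for the complex conjugate sums. Thus the partial sums of $f$ are bounded at $\lambda_i$, a contradiction. ∎

**Role of complex numbers.** Take $v_j=(1+(-1)^j)/j$, whose partial sums are unbounded at both $1$ and $-1$. By the same argument, no diagonal RNN with eigenvalues in $[-1,1]$ is a $(1/2,\kappa)$-encoder of the line through $v$, for any width and any $\kappa$. With complex eigenvalues, a constant width suffices.

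### 4.2 Consequences for the architecture

**Smooth inputs.** Suppose the singular values of $\Psi$ satisfy $\sigma_i\le i^{-s}$ with $s>1/2$, as for a normalized Sobolev ball of order $s$. The log-determinant is then at most $\epsilon^{-1/s}\int_0^\infty\log(1+t^{-2s})\,dt$. By Theorem 3 and (4), the ellipsoid $\{\Psi\alpha:\|\alpha\|\le1\}$ has an $(\epsilon,\kappa)$-encoder of width $O_{s,\kappa}(\epsilon^{-1/s})$, whatever $P$ and $L$ are.

Conversely, reconstruction at the last timestamp requires $2N\ge\#\{i:\sigma_i>\epsilon\}$. So the rate is optimal when $\sigma_i=i^{-s}$ and $P\ge\epsilon^{-1/s}$. For these inputs, serving all timestamps stably costs only a constant factor over the best linear compression of the whole sequence.

**Multidimensional setting.** Flatten an input in $\mathbb R^{M\times L}$, token by token, into a scalar sequence of length $ML$. Then $M$ steps of a diagonal RNN $(A,B)$ form one step of the diagonal RNN with recurrence $A^M$ and input matrix $(A^{M-1}B,\dots,AB,B)$. The width $O_\kappa(P\log(1/\epsilon))$ is therefore independent of the token dimension as well.

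**The MLP head.** Let the target $T_k(v_{1:k})$ be $1$-Lipschitz. If the state is perturbed by a vector of norm $\eta$, the head $T_k\circ\Omega_k$ has error at most $\epsilon+\kappa\eta$. The factor $(r\|\Omega_k\|)^2$ in the single-timestamp bound of Orvieto et al. (2024) is at most $\kappa^2$ for every $k$. We do not address the separate cost of merging the $L$ heads into one MLP.

## 5 Conclusion

We determined the width at which a linear recurrence can compress a low-dimensional family of inputs and remain stably invertible throughout the sequence. Each additional bit of accuracy costs order $P$ states in the worst case. This continues until the width reaches order $\sqrt{PL}$, where reconstruction can be exact. Diagonal recurrences on the unit circle are optimal up to constants.

**Future work.** The dependence on $\kappa$ in Theorem 2 is not optimized, and our constants are too large to guide practical choices of width. We also do not know whether gradient descent on a reconstruction loss finds designs of this quality.

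# Appendix

## A Related Works

**Memory of linear RNNs.** The compressed-sensing view of recurrent memory is due to Ganguli & Sompolinsky (2010) and was made rigorous by Charles et al. (2014; 2017). Their networks do not know which basis elements are active, whereas ours know the subspace. HiPPO (Gu et al., 2020) compresses every prefix of a smooth signal onto polynomials, and its LegS operator does so with time-varying coefficients. Ran-Milo et al. (2024) separate real from complex diagonal recurrences for approximating a given linear filter.

**Sampling discretization.** Dai et al. (2026) survey this subject. Dolbeault et al. (2023) obtain sampling bounds without logarithmic loss for one ellipsoid of finite trace. Proposition 1 treats all truncations of such an ellipsoid together, in the trigonometric system.

**Sources of the techniques.** Lemma 3 adapts the barriers of Batson et al. (2012), written in variational form in the spirit of Allen-Zhu et al. (2015). Related results for summands of higher rank are due to de Carli Silva et al. (2016) and, without dependence on the dimension, to Kathuria (2026). We use the lemma only as a tool and prove the form we need.

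Lemma 1 rests on an energy identity of the kind known for the LMS filter (Hassibi et al., 1996). The log-determinant in §3.1.2 is the potential used in online row sampling (Cohen et al., 2016). Chaining along the jumps of a path goes back at least to Bourgain (1989). Lemma 4 uses Crofton's argument, which Wegert & Trefethen (1994) apply to rational functions.

## B Upper Bound Proofs

### B.1 Proof of Lemma 1

Let $T$ be the lower triangular matrix with real diagonal such that $T+T^*=2K/s$. Its diagonal entries are $T_{jj}=K_{jj}/s\ge0$. Define
$$Y=(I+T)^{-1},\qquad X=I-Y=TY,\qquad K'=\tfrac s2(X+X^*).$$
Leading blocks of lower triangular matrices multiply, so
$$Y_{[k]}^*K_{[k]}Y_{[k]}=\tfrac s2\big(Y_{[k]}^*X_{[k]}+X_{[k]}^*Y_{[k]}\big)=K'_{[k]}-sX_{[k]}^*X_{[k]}.\tag{5}$$
Taking $k=L$ gives $K'\succeq sX^*X$, that is, $\|Xy\|^2\le\operatorname{Re}y^*Xy$ for all $y$. Hence $\|X\|\le1$ and $K'\preceq sI$. Moreover $K'_{jj}=sT_{jj}/(1+T_{jj})\le K_{jj}$, which bounds the trace.

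By (5) and triangularity, $\|K^{1/2}\Pi_kYy\|\le\|K'^{1/2}\Pi_ky\|$ for all $y$. Thus $K^{1/2}\Pi_kY=Z_kK'^{1/2}\Pi_k$ for a contraction $Z_k$. Since $I=X+Y$, this proves (3). ∎

### B.2 Proof of Lemma 2

We may assume $K\ne0$. For a vector-valued function $f(z)$, put $[f]_\mu=\|\int ff^*d\mu\|^{1/2}$. This is the operator norm of the matrix with columns $\sqrt{w_i}f(z_i)$. It is therefore a seminorm, and $[Mf]_\mu\le\|M\|\,[f]_\mu$ whenever $M$ does not depend on $z$. Our task is to bound $[K^{1/2}\Pi_k\varphi]_\mu=\|K^{1/2}\Pi_kG_\mu^{1/2}\|$.

**Step 1: repeated flattening.** Let $K_0=K$, and obtain $K_m$ from $K_{m-1}$ by Lemma 1 with $s=16^{-m}$. Then $K_m\preceq16^{-m}I$ and $\operatorname{tr}K_m\le\operatorname{tr}K$. By factorization, the matrix $X$ at stage $m$ equals $4^mZK_m^{1/2}$ for a contraction $Z$. So (3) becomes
$$K_{m-1}^{1/2}\Pi_k=F_{m,k}K_m^{1/2}+Z_{m,k}K_m^{1/2}\Pi_k,\qquad\|F_{m,k}\|\le4,\quad\|Z_{m,k}\|\le1.\tag{6}$$
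None of these matrices depends on $z$.

**Step 2: cutting time.** Fix $z$. Consider the path $p_m(t)=K_m^{1/2}\Pi_t\varphi(z)$, $0\le t\le L$, and its 3-variation
$$V_m=\max_{t_0<t_1<\cdots}\Big(\sum_l\|p_m(t_{l+1})-p_m(t_l)\|^3\Big)^{1/3}.$$
Remark 1 gives $\mathbb EV_m^2\le C_0\operatorname{tr}K$.

For $m\ge1$, start at time $0$. Place a *level-$m$ cut* at the first time at which $p_m$ differs from its starting value by more than $2^{1-m}V_m$. Restart there and repeat. By the definition of $V_m$, there are fewer than $8^{m-1}$ cuts. In particular there are none for $m=1$.

Partition $\{0,\dots,L\}$ into *level-$m$ cells* by starting a new cell at each cut of level at most $m$. These partitions are nested, and level $m$ has at most $8^m$ cells. Any two times $t,t'$ in one level-$m$ cell satisfy
$$\|p_m(t)-p_m(t')\|^2\le\theta_m:=16\cdot4^{-m}V_m^2.\tag{7}$$

**Step 3: chaining.** Let $a_m\le k\le b_m$ be the first and last times of the level-$m$ cell containing $k$. Define
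$$f_{m,k}=p_m(b_m)-p_m(a_m),\qquad g_{m,k}=p_m(a_{m+1})-p_m(a_m)\qquad(m\ge1),$$
$$\rho_{m,k}=p_m(k)-p_m(a_{m+1})\qquad(m\ge0).$$
Since $a_1=0$, we have $\rho_{0,k}=K^{1/2}\Pi_k\varphi$. Applying (6) to the vector $(\Pi_{b_m}-\Pi_{a_m})\varphi(z)$ gives, for every $z$,
$$\rho_{m-1,k}=F_{m,k}f_{m,k}+Z_{m,k}(g_{m,k}+\rho_{m,k}).$$
Hence, for every $n$,
$$[K^{1/2}\Pi_k\varphi]_\mu\le\sum_{m=1}^n\big(4[f_{m,k}]_\mu+[g_{m,k}]_\mu\big)+[\rho_{n,k}]_\mu.\tag{8}$$

**Step 4: one matrix for each level.** For fixed $z$, the vector $f_{m,k}$ depends only on the level-$m$ cell of $k$. The vector $g_{m,k}$ depends only on its level-$(m+1)$ cell. As $k$ varies, they therefore range over a set $\mathcal S_m$ of at most $9\cdot8^m$ vectors. By (7), each has squared norm at most $\theta_m$.

Let $S_m=\sum_{u\in\mathcal S_m}uu^*$. Obtain $H_m$ from $S_m$ by replacing each eigenvalue $\sigma$ with $\min(\sigma,\theta_m)$. We claim that
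$$uu^*\preceq2H_m\qquad\text{for all }u\in\mathcal S_m.\tag{9}$$
This is trivial if $\theta_m=0$. Otherwise $u$ lies in the common range of $S_m$ and $H_m$, and the pseudoinverses satisfy $u^*H_m^+u\le u^*S_m^+u+\|u\|^2/\theta_m\le2$. This proves (9).

The matrix $H_m$ has rank at most $9\cdot8^m$ and norm at most $\theta_m$. Thus
$$\mathbb E\|H_m\|_F\le3\cdot8^{m/2}\,\mathbb E\theta_m\le48\,C_0\,2^{-m/2}\operatorname{tr}K.\tag{10}$$
Every element of $\mathcal S_m$ is an increment of $p_m$. For a unit vector $y$, Theorem 1 applied to the scalar path $y^*p_m$ gives
$$\mathbb E\,y^*H_my\le\mathbb E\,y^*S_my\le9\cdot8^m\,C_0\|K_m^{1/2}y\|^2\le9\,C_0\,2^{-m}.\tag{11}$$

**Step 5: assembling the levels.** Choose $n$ with $L^216^{-n}\le\min(1,\operatorname{tr}K)$, and put $H_*=\sum_{k=1}^L\rho_{n,k}\rho_{n,k}^*$. Since $\|\rho_{n,k}\|^2\le16^{-n}L$, the trace of $H_*$ is at most $\min(1,\operatorname{tr}K)$. Let
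$$\tilde H=H_*\oplus\bigoplus_{m=1}^n2^{m/4}H_m .$$
This function is bounded. It is measurable because the cells are determined by finitely many comparisons of continuous functions of $z$. By (10) and (11), $\mathbb E\tilde H\preceq C_1I$ and $\mathbb E\|\tilde H\|_F\le C_1\operatorname{tr}K$ for an absolute constant $C_1$.

Write $h=\|\int\tilde H\,d\mu\|$. By (9), both $[f_{m,k}]_\mu^2$ and $[g_{m,k}]_\mu^2$ are at most $2\cdot2^{-m/4}h$. Also $[\rho_{n,k}]_\mu^2\le h$. Summing the geometric series in (8) gives $[K^{1/2}\Pi_k\varphi]_\mu\le C\sqrt h$ for every $k$. Take $H=\tilde H/C_1$. ∎

### B.3 Proof of Lemma 3

Put $\theta=\eta/9$. For $x<1$, define $f(x)=\max(x,0)^2/(1-x)$. This function is continuously differentiable, with $f'(x)=0$ for $x\le0$ and $f'(x)=(1-x)^{-2}-1$ for $x\ge0$.

**Step 1: a perturbation bound.** Let $M\prec I$ be Hermitian, and let $E\succeq0$ satisfy $\|E\|_F+\operatorname{tr}(f'(M)E)\le\theta$. We show that
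$$M+E\prec I,\qquad\operatorname{tr}f(M+E)\le\operatorname{tr}f(M)+\frac\theta{1-\theta}.\tag{12}$$

Let $R=(I-M)^{-1}$ and $E_j=E^{1/2}R^jE^{1/2}$ for $j=1,2$. Both $R$ and $R^2$ are at most $I+f'(M)$. Hence $0\preceq E_j\preceq E+E^{1/2}f'(M)E^{1/2}$, and so $\|E_j\|_F\le\theta$. In particular $\|E_1\|<1$, which gives $M+E\prec I$. The Woodbury identity yields
$$\begin{aligned}\operatorname{tr}(I-M-E)^{-1}&=\operatorname{tr}R+\operatorname{tr}E_2+\operatorname{tr}\big(E_2E_1(I-E_1)^{-1}\big)\\&\le\operatorname{tr}R+\operatorname{tr}(R^2E)+\frac{\theta^2}{1-\theta}.\end{aligned}$$
The function $g(x)=f(x)-(1-x)^{-1}$ has derivative $-\min\{1,(1-x)^{-2}\}$, so it is concave. Its trace is then a concave function on Hermitian matrices, and
$$\operatorname{tr}g(M+E)\le\operatorname{tr}g(M)+\operatorname{tr}(g'(M)E).$$
Adding the two inequalities shows that $\operatorname{tr}f$ increases by at most $\operatorname{tr}(f'(M)E)+\theta^2/(1-\theta)\le\theta/(1-\theta)$. This proves (12).

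**Step 2: two potentials.** Let $D(z)=a(z)a(z)^*\oplus H(z)$. Then $\mathbb ED\preceq I$ and $\mathbb E\|D\|_F\le\tau$. Set $q_-=\tau/\theta$ and $q_+=(1-3\theta)q_-$. For a design $\mu$, write $M_+=\int D\,d\mu$ and $M_-=\int aa^*d\mu$, and define
$$\Phi_+=\min_{u>\lambda_{\max}(M_+)-1}\big\{q_+u+\operatorname{tr}f(M_+-uI)\big\},$$
$$\Phi_-=\max_{\ell<\lambda_{\min}(M_-)}\big\{q_-\ell-\operatorname{tr}(M_--\ell I)^{-1}\big\}.$$
Both extrema are attained, since each objective diverges at both ends of its range. Directly from the definitions,
$$\lambda_{\max}(M_+)\le1+\Phi_+/q_+,\qquad\lambda_{\min}(M_-)\ge\Phi_-/q_-.\tag{13}$$
For the empty design, $\Phi_+\le0$ and $\Phi_-=-2\sqrt{dq_-}\ge-2q_-$.

**Step 3: adding one atom.** At the optimal $u$ and $\ell$, put $F=f'(M_+-uI)\succeq0$ and $S=(M_--\ell I)^{-1}$. Stationarity gives $\operatorname{tr}F=q_+$ and $\operatorname{tr}S^2=q_-$. Hence $\operatorname{tr}S\le\sqrt{dq_-}\le q_-$. With $U(z)=\|D(z)\|_F+\operatorname{tr}(FD(z))$, we get
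$$\mathbb E\,[U+\theta\,a^*Sa]\le\tau+q_++\theta q_-=(1-\theta)q_-<\mathbb E\,a^*S^2a .$$
So some $z$ satisfies $a^*S^2a>U+\theta\,a^*Sa$. At this point $a\ne0$, and thus $U>0$. Add $z$ to the design with weight $w=\theta/U(z)$.

Keeping the same $u$, (12) shows that $\Phi_+$ increases by at most $\theta/(1-\theta)$. Keeping the same $\ell$, the Sherman–Morrison formula shows that $\Phi_-$ increases by at least
$$\frac{w\,a^*S^2a}{1+w\,a^*Sa}=\frac{\theta\,a^*S^2a}{U+\theta\,a^*Sa}\ge\theta .$$

**Step 4: normalizing.** Repeat Step 3 a total of $N=\lceil\tau/\theta^3\rceil$ times, and put $t=N\theta/q_-\ge1/\theta$. By (13),
$$\lambda_{\min}(M_-)\ge t-2\ge(1-2\theta)\,t,\qquad\lambda_{\max}(M_+)\le1+\frac t{1-4\theta}\le(1+9\theta)\,t,$$
where we used $\theta\le1/8$. Divide all weights by $t$. Since $M_+=M_-\oplus\int H\,d\mu$, both conclusions follow. ∎

### B.4 Proof of Proposition 1

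Let $0<\eta\le1$ and apply Lemma 1 with $s=\eta^2$. Then $\|X\|_F^2\le\operatorname{tr}K/\eta^2$. Let $Q$ be the orthogonal projection onto the right singular vectors of $X$ with singular value above $\eta$. If there are none, let $Q$ project onto any line. Put $X'=X(I-Q)/\eta$. Then
$$\operatorname{rank}Q\le1+\operatorname{tr}K/\eta^4,\qquad\|X'\|\le1,\qquad\|X'\|_F^2\le\operatorname{tr}K/\eta^4 .$$

Let $H'$ be the function given by Lemma 2 for $K'/\eta^2$. Let $a(z)$ be the coordinates of $Q\varphi(z)$ in an orthonormal basis of the range of $Q$. Apply Lemma 3 with
$$H=H'\oplus X'\varphi\varphi^*X'^*,\qquad\tau=1+3\operatorname{tr}K/\eta^4 .$$
We obtain a design with at most $C\eta^{-7}(1+\operatorname{tr}K)$ atoms such that, for all $k$,
$$\|Q(G_\mu-I)Q\|\le\eta,\qquad\|X'G_\mu^{1/2}\|\le\sqrt2,\qquad\|K'^{1/2}\Pi_kG_\mu^{1/2}\|\le C\eta .$$

By (3), $K^{1/2}\Pi_k=F_kQ+R_k$, where
$$F_k=K^{1/2}\Pi_kX,\qquad R_k=\eta K^{1/2}\Pi_kX'+Z_kK'^{1/2}\Pi_k .$$
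Here $\|F_k\|\le1$, $\|R_k\|\le2\eta$, $\|R_kG_\mu^{1/2}\|\le C\eta$ and $\|QG_\mu^{1/2}\|\le\sqrt2$.

Now expand $(F_kQ+R_k)(G_\mu-I)(F_kQ+R_k)^*$. The term without $R_k$ has norm at most $\eta$. Each of the other three has norm at most $C\eta$, as we see by treating $G_\mu$ and $I$ separately. Taking $\eta=c\delta$ completes the proof. ∎

## C Lower Bound Proofs

For an integer $q\ge1$, put $m=4q+1$ and $\omega_j=2\pi j/m$. Define sequences on $0\le t<m$ by
$$c_j(t)=\sqrt{2/m}\,\cos(\omega_jt)\quad(1\le j\le2q),\qquad d_l=\frac{c_{2l}-c_{2l-1}}{\sqrt2}\quad(1\le l\le q).$$
Each of the two families is orthonormal. The $d_l$ are the windowed tones of §3.2.

**Lemma 4 (A narrow RNN responds to few tones).** *Let $A\in\mathbb R^{N'\times N'}$ and $h\in\mathbb R^{N'}$ satisfy $\|A^th\|\le1$ for $0\le t<m$. Then*
$$\sum_{l=1}^q\Big\|\sum_{t<m}d_l(t)A^th\Big\|\le(7q)^{2/3}(\pi N')^{1/3}.$$

*Proof.* Let $y_j=\sum_tc_j(t)A^th$ and $\bar y_j=(y_j,1)\in\mathbb R^{N'+1}$. Let $\gamma_l$ be the angle between $\bar y_{2l-1}$ and $\bar y_{2l}$. We first show that, for all real $A$ and $h$,
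$$\sum_l\gamma_l\le\pi N'.\tag{14}$$

By continuity in $A$, we may assume that $\Delta(\omega)=\det(I-e^{\mathrm i\omega}A)$ is nonzero at every $\omega_j$. Since $e^{\mathrm im\omega_j}=1$, summing the geometric series gives
$$y_j=\sqrt{2/m}\ \operatorname{Re}\big[(I-e^{\mathrm i\omega_j}A)^{-1}\big](I-A^m)h .$$
Both $|\Delta|^2$ and $\operatorname{Re}[\bar\Delta\operatorname{adj}(I-e^{\mathrm i\omega}A)]$ are polynomials of degree at most $N'$ in $\cos\omega$. So for any $g\in\mathbb R^{N'+1}$, the numbers $|\Delta(\omega_j)|^2\langle g,\bar y_j\rangle$ are the values of one such polynomial. The points $\cos\omega_j$ decrease with $j$, so the sequence $\langle g,\bar y_j\rangle$ changes sign at most $N'$ times. For standard Gaussian $g$, it changes sign between $2l-1$ and $2l$ with probability $\gamma_l/\pi$. Taking expectations proves (14).

Next put $\beta_l=\|\bar y_{2l-1}\|^2+\|\bar y_{2l}\|^2$. Bessel's inequality gives $\sum_j\|y_j\|^2\le\sum_t\|A^th\|^2\le m$. Hence $\sum_l\beta_l\le2q+m\le7q$.

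Let $r_l=\|y_{2l}-y_{2l-1}\|/\sqrt2$ be the $l$-th term of the sum in the lemma. The triangle inequality gives $r_l\le\sqrt{\beta_l}$. Moreover, the coordinates of $y_{2l}-y_{2l-1}$ are among the $2\times2$ minors of the pair $(\bar y_{2l},\bar y_{2l-1})$. By Lagrange's identity,
$$r_l\le\|\bar y_{2l}\|\,\|\bar y_{2l-1}\|\sin\gamma_l\le\beta_l\gamma_l .$$
Together, the two bounds give $r_l\le\beta_l^{2/3}\gamma_l^{1/3}$. Hölder's inequality and (14) finish the proof. ∎

*Proof of Theorem 4.* Take $q=n(P-1)$, so that $nm\le5n^2P\le L$. Relabel the tones as $d_{i,b}$, with $1\le i\le P-1$ and $1\le b\le n$. Define $v^i\in\mathbb R^L$ by
$$v^i_{bm-t}=2^b\,d_{i,b}(t)\qquad(1\le b\le n,\ \ 0\le t<m),$$
with all later entries zero. Let $\mathcal V$ be any $P$-dimensional subspace containing $e_1,v^1,\dots,v^{P-1}$.

Consider an $(\epsilon,\kappa)$-encoder of $\mathcal V$ of width $N$, and view it as a real RNN of width $2N$. Since $e_1\in\mathcal V$, we have $\|A^tB\|=\|x_{t+1}(e_1)\|\le1$ for all $t<L$. Comparing the decoded values at $v/\|v\|$ and $-v/\|v\|$ shows, for any $\kappa$-Lipschitz decoder, that
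$$\|v_{1:k}\|\le\kappa\|x_k(v)\|+\epsilon\|v\|\qquad(v\in\mathcal V).$$
Now $\|v^i_{1:bm}\|\ge2^b$ and $\epsilon\|v^i\|\le\epsilon\,2^{n+1}\le1$. Therefore
$$2^{-b}\|x_{bm}(v^i)\|\ge\frac1{2\kappa}\qquad\text{for all }i,b.\tag{15}$$

On the other hand, unrolling the recurrence gives
$$2^{-b}x_{bm}(v^i)=\sum_{s=0}^{b-1}2^{-s}\sum_{t<m}d_{i,b-s}(t)\,A^t(A^{sm}B).$$
Take norms and sum over $i$ and $b$. For each fixed $s<n$, every tone appears at most once, and Lemma 4 applies with $h=A^{sm}B$. Combining this with (15), we obtain
$$\frac q{2\kappa}\le2\,(7q)^{2/3}(2\pi N)^{1/3}.$$
Hence $N\ge q/(6272\,\pi\kappa^3)\ge q/(20000\,\kappa^3)$. ∎
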